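# Limits of node-by-node scenario tree reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** The single node reduction algorithm of Heitsch and Römisch merges one pair of nodes at a time and adds up the step errors until a tolerance $\varepsilon$ is exhausted. We determine how small a tree can become in this way, for $T$ stages, data in $[0,1]^d$ and errors of order $r>1$. If $d<r/(r-1)$, every sufficiently fine discretization of a bounded density retains at least $(c/\varepsilon)^{a_T}$ scenarios, where $a_T$ grows exponentially in $T$. For $d=1$ and $r=2$ one has $a_T=2^T-2$, although the exponent $T-1$ suffices for $L_r$-distance $\varepsilon$. The bound holds for every node selection rule and every step error that dominates the Wasserstein distance, including the nested distance. With the filtration term omitted, a stagewise selection rule attains it up to the value of $c$. For the same $d$ and $L_r$ step errors, we also find the exact order when each step may move $k$ nodes. If $d\ge r/(r-1)$ and $\varepsilon$ is small, single node steps admit no size bound independent of the input.

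**Keywords** Stochastic programming · Scenario tree · Scenario reduction · Lower bound · Branched transport

## 1 Introduction

The effort of solving a multistage stochastic program grows with its scenario tree, so large trees are usually reduced first. For two-stage models, Dupačová et al. (2003) and Heitsch and Römisch (2003) based the reduction on transportation distances, and Rujeerapaiboon et al. (2022) studied its worst-case error. Multistage models also depend on the flow of information. This is measured by the filtration distance of Heitsch et al. (2006) or by the nested distance of Pflug and Pichler (2012). For trees built with the latter see Kovacevic and Pichler (2015) and Pflug and Pichler (2026).

Heitsch and Römisch (2009) proposed *single node reduction*. Each step merges two nodes with a common predecessor and is charged an $L_r$-term and a filtration term. The charges are added, by the triangle inequality, until a tolerance $\varepsilon$ is reached. Their paper leaves the choice of the pair open and gives no bound on the final size. One may therefore hope to improve the method by a better selection rule, a weaker distance or larger steps.

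The closest earlier results that we know come from another field. Moving probability $q$ over a distance $h$ has $L_r$-error $q^{1/r}h$. This is the cost function of *branched transport* (Gilbert 1967; Xia 2003; Bernot et al. 2009), where the threshold $d=r/(r-1)$ is classical (Xia 2003; Devillanova and Solimini 2007). Below it, Pegon and Petrache (2023) found the asymptotically optimal error of $n$-point approximations in branched transport. Their rate corresponds to our exponent for $T=2$ and $L_r$ step errors. It does not cover several stages, where one step displaces a whole subtree. Nor does it cover Wasserstein step errors, which can be far smaller than $q^{1/r}h$.

In this paper we determine what the three improvements can achieve. In Sect. 2 we review the algorithm and embed it in a larger class of methods. In Sect. 3 we prove a lower bound for the whole class. In Sect. 4 we derive matching bounds on the tree size. For $d<r/(r-1)$ the best possible size is *doubly exponential* in $T$, and for larger $d$ it is unbounded when $\varepsilon$ is small. In Sect. 5 we give examples and show that always choosing the cheapest pair in the whole tree can fail to give any size bound, even for scalar three-stage inputs.

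## 2 A review of single node reduction

Let $T\ge2$ and $1<r<\infty$. A *scenario tree* is a process $\xi=(\xi_1,\dots,\xi_T)$ with $\xi_t\in\mathbb R^d$ that has finitely many realizations, called scenarios. The value $\xi_1$ is deterministic and is never changed. We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. The *nodes* at stage $t$ are the realizations of $\xi_{[t]}$, and nodes with the same predecessor are *siblings*.

We use the maximum norm $|\cdot|$ on $\mathbb R^d$ and put

$$\|\xi-\eta\|_r=\Big(\sum_{t=2}^T\mathbb E|\xi_t-\eta_t|^r\Big)^{1/r},\qquad \theta=1-\frac1r .$$

The Wasserstein distance $\ell_r(\xi,\eta)$ is the minimum of this distance over all couplings of the two laws. The nested distance of order $r$ is the minimum over bicausal couplings, so it is at least $\ell_r$.

Let $i,j$ be siblings at stage $t$ with values $y_i,y_j$ and probabilities $q_i,q_j$. *Merging* $i$ into $j$ replaces $y_i$ by $y_j$ on the event of node $i$. The successors of $i$ thereby become successors of $j$. Heitsch and Römisch (2009, Eq. (19)) charge

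$$\varepsilon_{\rm step}=w_1q_i^{1/r}|y_i-y_j|+w_2\frac{(q_iq_j^{r'}+q_i^{r'}q_j)^{1/r'}}{q_i+q_j},\tag{1}$$

where $w_1,w_2$ are weights and $r'$ depends on the optimization model. They require $\sum\varepsilon_{\rm step}\le\varepsilon$. We normalize $w_1=1$ and call $q_i^{1/r}|y_i-y_j|$ the *cost* of the merge. It equals the $L_r$-distance between the trees before and after the merge. Our definition identifies nodes with equal histories. In their algorithm this is a merge of cost zero.

**Definition 1** The passage from a tree $\eta$ to a tree $\eta'$ is a *$k$-node step of level $t$*, $2\le t\le T$, if there is an event $A$ such that

- $\eta'=\eta$ outside $A$,
- $\eta'_\tau=\eta_\tau$ for all $\tau>t$,
- the pair $(\eta_{[t]},\eta'_{[t]})$ takes at most $k$ values on $A$.

A *$k$-chain* is a sequence $\xi=\xi^{(0)},\dots,\xi^{(J)}$ connected by such steps, of arbitrary levels. Its *$L_r$-length* is $\sum_j\|\xi^{(j)}-\xi^{(j-1)}\|_r$, and its *$\ell_r$-length* is $\sum_j\ell_r(\xi^{(j)},\xi^{(j-1)})$.

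The 1-node steps include merging two nodes of one stage, whether siblings or not. They also include moving a node to a new value, and deleting a scenario in favour of another. Every run of the algorithm, with any selection rule and any $w_2\ge0$, is a 1-chain of $\ell_r$-length at most $\varepsilon$. This remains true if (1) is replaced by the nested distance of consecutive trees.

We use the first of the following conditions for upper bounds and the second for lower bounds.

**(A1)** $\xi_t\in[0,1]^d$ for $t=2,\dots,T$.

**(A2)** There are $K\ge1$ and $\delta>0$ such that
$$\mathbb P(\xi_2\in Q_2,\dots,\xi_t\in Q_t)\le\prod_{\tau=2}^t(Kh_\tau)^d$$
for all $t$ and all open axis-parallel cubes $Q_\tau$ with edge lengths $h_\tau\ge\delta$.

In the *grid tree* of order $M$, all coordinates of $\xi_2,\dots,\xi_T$ are independent and uniform on $\{0,1/M,\dots,(M-1)/M\}$. It satisfies (A1), and (A2) with $K=2$ and $\delta=1/M$.

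More generally, let a sequence of trees converge in distribution to a law on $[0,1]^{d(T-1)}$ with density at most $D$. The limit has a continuous distribution function, so the convergence is uniform on boxes. Hence, for each $\delta>0$, all but finitely many of these trees satisfy (A2) with $K=D+1$.

Two observations put our bounds in context. First, on the grid tree the second term of (1) is at least $\frac12w_2M^{-d/r'}$ for every merge at stage 2. For fixed $w_2>0$ and $r'>1$, only $O(M^{d/r'})$ of the $M^d$ nodes at that stage can be removed. An upper bound independent of the input therefore requires this term to be dropped or weakened.

Second, small trees close to $\xi$ do exist under (A1). Divide $[0,1]^d$ into $g^d$ equal subcubes, where $g=\lceil(T-1)^{1/r}/\varepsilon\rceil$. For $t=2,\dots,T$, merge all siblings in the same subcube. The result is within $L_r$-distance $\varepsilon$ of $\xi$, and its number of scenarios is at most

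$$\big\lceil(T-1)^{1/r}/\varepsilon\big\rceil^{d(T-1)}.\tag{2}$$

## 3 Bounding the accumulated error

### 3.1 A lower bound for arbitrary chains

A tree with few scenarios leaves most small boxes of the path space empty. We show that emptying these boxes requires a long chain. The difficulty is that one step at an early stage affects many boxes at later stages. We charge its effect to their predecessors.

**Proposition 1** *Consider a $k$-chain starting at $\xi$ with $L_r$-length at most $\varepsilon$. If $k=1$, it suffices that the $\ell_r$-length is at most $\varepsilon$. Let $h_2\ge\dots\ge h_T>0$. For each $t$, suppose that $\mathbb P(\xi_2\in Q_2,\dots,\xi_t\in Q_t)\le\mu_t$ for all open axis-parallel cubes $Q_\tau$ with edge lengths $h_\tau$. If*

$$96\,rd\,\varepsilon\sum_{t=2}^T\frac{2^t\min\{1,k\mu_t\}^\theta}{h_t}\le1,\tag{3}$$

*then the last tree of the chain has at least $1/(4\mu_T)$ scenarios.*

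*Proof* Fix a level for each step. Let $e_j$ be the distance between $\xi^{(j-1)}$ and $\xi^{(j)}$, measured by $\ell_r$ if $k=1$ and by $\|\cdot\|_r$ otherwise. Then $\sum_je_j\le\varepsilon$.

*Step 1: test functions.* For each $t$ take a grid of open cubes of edge length $h_t$ in $\mathbb R^d$, and put $\gamma_t=2^{-t-1}/d$. For a cube $Q$ of this grid define

$$\chi_Q(y)=\min\Big\{1,\frac{\operatorname{dist}(y,\mathbb R^d\setminus Q)}{\gamma_th_t}\Big\}.$$

If the grid is shifted uniformly at random, a fixed point $y$ satisfies $\sum_Q\chi_Q(y)<1$ with probability at most $2d\gamma_t=2^{-t}$. By Fubini's theorem we can fix the shifts so that, with probability at least $1/2$, we have $\sum_Q\chi_Q(\xi_t)=1$ for all $t=2,\dots,T$.

A *cell* at stage $t$ is a sequence $z=(Q_2,\dots,Q_t)$ of grid cubes. Its predecessor is $(Q_2,\dots,Q_{t-1})$, and the only cell at stage 1 is the empty sequence. Put $\psi_z(x)=\prod_{\tau=2}^t\chi_{Q_\tau}(x_\tau)$. At any $x$, at most one of the functions $\psi_z$ of a given stage is positive. With respect to the norm $(\sum_\tau|x_\tau|^r)^{1/r}$, the Lipschitz constant of $\psi_z$ is at most

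$$\sum_{\tau=2}^t\frac1{\gamma_\tau h_\tau}\le L_t:=\frac{d\,2^{t+2}}{h_t}.$$

Define

$$m_{z,j}=\mathbb E\,\psi_z(\xi^{(j)})^r,\qquad \Delta_{z,j}=\mathbb E\big|\psi_z(\xi^{(j)})^r-\psi_z(\xi^{(j-1)})^r\big|,$$

and put $m_z=m_{z,0}$ and $V_z=\sum_j\Delta_{z,j}$. Only finitely many of these numbers are nonzero. A cell at stage $t$ has $m_z\le\mu_t$. The masses $m_{z'}$ of the successors of $z$ sum to at most $m_z$. By the choice of the shifts, the masses at stage $T$ sum to at least $1/2$.

*Step 2: the effect of one step.* Fix $t\ge2$. A step $j$ of level less than $t$ leaves component $t$ unchanged. Since $\sum_Q\chi_Q^r\le1$, it satisfies

$$\sum_Q\Delta_{(z,Q),j}\le\Delta_{z,j}\quad\text{for every cell $z$ at stage } t-1.\tag{4}$$

Now let step $j$ have level at least $t$. For cells $z$ at stage $t$ put

$$\rho_{z,j}=(m_{z,j-1}+\Delta_{z,j})^{1/r}-m_{z,j-1}^{1/r}.$$

By Definition 1, at most $2k$ of these numbers are positive. We claim that

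$$\sum_z\rho_{z,j}^r\le2(L_te_j)^r.\tag{5}$$

Write $f_z=\psi_z(\xi^{(j-1)})$ and $g_z=\psi_z(\xi^{(j)})$. If $k=1$, then $g_z^r-f_z^r$ is constant on $A$ and zero elsewhere. Hence $\Delta_{z,j}=|m_{z,j}-m_{z,j-1}|$. Concavity of the $r$th root, followed by Minkowski's inequality under an optimal coupling, gives

$$\rho_{z,j}\le|m_{z,j}^{1/r}-m_{z,j-1}^{1/r}|\le L_te_j .$$

This proves (5) for $k=1$. If $k>1$, convexity gives $f_z^r+|g_z^r-f_z^r|\le(f_z+|g_z-f_z|)^r$. Minkowski's inequality then yields $\rho_{z,j}^r\le\mathbb E|g_z-f_z|^r$. For each outcome at most two cells have $g_z\ne f_z$, so (5) follows from the Lipschitz bound.

Hölder's inequality and (5) now give

$$\sum_zm_z^\theta\rho_{z,j}\le\min\{1,2k\mu_t\}^\theta\,2^{1/r}L_te_j\le2\min\{1,k\mu_t\}^\theta L_te_j.\tag{6}$$

*Step 3: the variation of one cell.* We show that every cell $z$ at stage $t$ satisfies

$$\min\{V_z,m_z\}\le\sum_{j:\ \text{level}<t}\Delta_{z,j}+3r\sum_{j:\ \text{level}\ge t}m_z^\theta\rho_{z,j}.\tag{7}$$

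We may assume $m_z>0$. Let $j^*$ be the first index with $\sum_{j\le j^*}\Delta_{z,j}\ge m_z$, or $j^*=J$ if there is none. Then

$$\min\{V_z,m_z\}\le\sum_{j\le j^*}\min\{\Delta_{z,j},m_z\}.$$

For $j\le j^*$ put $u=m_{z,j-1}$ and $v=u+\min\{\Delta_{z,j},m_z\}$. Then $u\le2m_z$ and $v\le3m_z$. If the step has level at least $t$, convexity gives

$$v-u\le rv^\theta(v^{1/r}-u^{1/r})\le3r\,m_z^\theta\rho_{z,j}.$$

For the other steps we use $v-u\le\Delta_{z,j}$. This proves (7).

*Step 4: summation over the stages.* Let $G_1$ consist of the cell at stage 1, which has $V_z=0$. Split the successors of the cells in $G_{t-1}$ into the set $G_t$ of those with $V_z<m_z$ and the set $B_t$ of the others. Summing (7) over $G_t\cup B_t$ and using (4) and (6), we obtain

$$\sum_{z\in G_t}V_z+\sum_{z\in B_t}m_z\le\sum_{z\in G_{t-1}}V_z+6rL_t\min\{1,k\mu_t\}^\theta\varepsilon .$$

When we sum over $t$, the terms $V_z$ telescope. By (3),

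$$\sum_{t=2}^T\sum_{z\in B_t}m_z\le\frac14 .$$

Every cell at stage $T$ outside $G_T$ belongs to some $B_t$ or descends from a cell in some $B_t$. Therefore $\sum_{z\in G_T}m_z\ge\frac12-\frac14$, and $|G_T|\ge1/(4\mu_T)$.

Each $z\in G_T$ has $m_{z,J}\ge m_z-V_z>0$. Its box $Q_2\times\dots\times Q_T$ thus contains a scenario of $\xi^{(J)}$, and these boxes are disjoint. ∎

### 3.2 Cheap pairs of nodes

The upper bounds use the pigeonhole argument familiar from Euclidean matching and spanning tree problems (see Steele 1997).

**Lemma 1** *Let a tree satisfy (A1) and have $p$ nodes at stage $t-1$ and $n\ge4p$ nodes at stage $t$. For every $j\le\lceil n/8\rceil$ there are $j$ disjoint pairs of siblings at stage $t$ whose simultaneous merging has $L_r$-error at most*

$$16\,(j/n)^{1/r}(p/n)^{1/d}.\tag{8}$$

*Proof* More than $n/2$ nodes have probability at most $2/n$. Divide $[0,1]^d$ into $g^d$ equal subcubes, where $g=\lfloor(n/(4p))^{1/d}\rfloor$. Classify these nodes by predecessor and subcube. There are at most $n/4$ classes, so we can form more than $n/8$ disjoint pairs within classes. The two values in a pair differ by at most $1/g\le8(p/n)^{1/d}$. Merging $j$ pairs moves probability at most $2j/n$. ∎

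## 4 The size of reduced scenario trees

### 4.1 The case $d<r/(r-1)$

In this case $d\theta<1$. We put

$$\kappa=\frac1{1-d\theta}>1,\qquad a_t=d\sum_{\tau=2}^t\kappa^{t-\tau+1}=\frac{\kappa^{t-1}-1}{\theta}.$$

With $\sigma=\sum_{\tau\ge2}\tau\kappa^{2-\tau}<\infty$ we have, for $t\ge2$,

$$d\sum_{\tau=2}^t\tau\kappa^{t-\tau+1}\le\sigma d\kappa^{t-1}\le\sigma a_t.\tag{9}$$

The following selection rule gives each stage its own share of the tolerance.

**Algorithm** (*Stagewise single node reduction*)

[Initialization] Set $t:=2$ and $e:=0$.

[Node selection] Find a cheapest merge of siblings at stage $t$, and let $\lambda$ be its cost. If there is none, or if $e+\lambda>2^{1-t}\varepsilon$, go to [Next stage].

[Reduction] Perform the merge, set $e:=e+\lambda$ and return to [Node selection].

[Next stage] If $t=T$, stop. Otherwise set $t:=t+1$ and $e:=0$, and return to [Node selection].

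The algorithm produces a 1-chain of $L_r$-length at most $\varepsilon$. Its steps are therefore admissible under (1) with $w_2=0$.

**Theorem 1** *Let $d<r/(r-1)$. There are $c,C>0$, depending only on $d$ and $r$, such that the following holds for all $T\ge2$ and $0<\varepsilon\le1$.*

(a) *If $\xi$ satisfies (A2) with $\delta\le\varepsilon^{\kappa^{T-1}}$, every 1-chain from $\xi$ of $\ell_r$-length at most $\varepsilon$ ends with at least $(c/(K\varepsilon))^{a_T}$ scenarios.*

(b) *If $\xi$ satisfies (A1), stagewise single node reduction ends with at most $(C/\varepsilon)^{a_T}$ scenarios.*

*Proof* (a) Put $R=48rd$ and choose $c>0$ so small that

$$4^{\sigma+1}Rc\le1,\qquad(4^\sigma Rc)^{\kappa-1}\le\tfrac14,\qquad4(4Rc)^{d\theta}\le1 .$$

We may assume $K\varepsilon\le c$, since the claim is trivial otherwise. Define

$$v_1=1,\qquad v_t=\big(v_{t-1}(4^tRK\varepsilon)^d\big)^\kappa,\qquad h_t=4^tR\varepsilon\,v_t^\theta .$$

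Since $1/\kappa=1-d\theta$, we have $v_t=v_{t-1}(Kh_t)^d$. Solving the recursion and using (9) gives

$$\varepsilon^{a_t}\le v_t\le(4^\sigma RK\varepsilon)^{a_t}.$$

We check the hypotheses of Proposition 1. Since $\theta a_t\ge(t-1)(\kappa-1)$, we have $v_t^\theta\le4^{1-t}$ and hence $Kh_t\le4Rc$. For $t\ge3$ it follows that $h_t/h_{t-1}=4(Kh_t)^{d\theta}\le1$. Moreover,

$$h_T\ge\varepsilon^{1+\theta a_T}=\varepsilon^{\kappa^{T-1}}\ge\delta .$$

Thus (A2) allows us to take $\mu_t=v_t$. The left-hand side of (3) is then at most $2\sum_{t\ge2}2^{-t}=1$. So the last tree has at least $1/(4v_T)$ scenarios. As $a_T\ge1$, this is at least $(c/(K\varepsilon))^{a_T}$.

(b) Let $n_t$ be the final number of nodes at stage $t$. It does not change after that stage has been processed. Suppose $n_t\ge4n_{t-1}$. The merges performed at stage $t$, together with the rejected one, cost more than $2^{1-t}\varepsilon$. They occur at distinct node counts $n\ge n_t$. Apply Lemma 1 with $j=1$ and note that $1/r+1/d=1+1/(d\kappa)$. This gives

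$$2^{1-t}\varepsilon<16\,n_{t-1}^{1/d}\sum_{n\ge n_t}n^{-1-1/(d\kappa)}\le C_0\,n_{t-1}^{1/d}\,n_t^{-1/(d\kappa)},\qquad C_0=16(1+d\kappa).$$

Hence $n_t\le\big(n_{t-1}(2^tC_0/\varepsilon)^d\big)^\kappa$. This also holds if $n_t<4n_{t-1}$. From $n_1=1$ and (9) we conclude that $n_T\le(2^\sigma C_0/\varepsilon)^{a_T}$. ∎

For stagewise independent inputs, such as the grid tree, part (b) remains valid when each step is charged its nested distance. To see this, consider a step $\eta\to\eta'$ of the algorithm at stage $t$. Each $\eta'_{[\tau]}$ is a function of $\eta_{[\tau]}$, and the two agree for $\tau<t$. For $\tau\ge t$, the components after $\tau$ are those of $\xi$ and are independent of both histories. The coupling $(\eta,\eta')$ is thus bicausal, and the nested distance is at most the cost of the merge. The exponent $a_T$ is therefore exact for the nested distance on these inputs as well.

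### 4.2 The case $d\ge r/(r-1)$

**Theorem 2** *Let $d\ge r/(r-1)$, and let $\xi$ be the grid tree of order $M\ge4$, with $N=M^{d(T-1)}$ scenarios.*

(a) *Every 1-chain from $\xi$ of $\ell_r$-length at most $M^{d\theta-1}/(768rd)$ ends with at least $N/4$ scenarios.*

(b) *Some sequence of sibling merges of total cost at most $256M^{d\theta-1}$ ends with fewer than $N/4$ scenarios.*

*Proof* (a) An open cube of edge length $1/M$ contains at most one grid point. We may therefore take $h_t=1/M$ and $\mu_t=M^{-d(t-1)}$ in Proposition 1. Since $d\theta\ge1$, the sum in (3) is

$$4M^{1-d\theta}\sum_{t=2}^T(2M^{-d\theta})^{t-2}\le8M^{1-d\theta}.$$

Thus (3) holds.

(b) Here $d\ge2$, so $M^d/4\ge4$. Perform cheapest merges at stage 2 until fewer than $M^d/4$ nodes remain there. By Lemma 1, each of these at most $M^d$ merges costs at most $16(M^d/4)^{-1/r-1/d}\le256M^{-d/r-1}$. All nodes at stage 2 have identical subtrees, so fewer than $N/4$ scenarios remain. ∎

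In particular, no size bound independent of the input exists for $\varepsilon\le1/(768rd)$. If $d>r/(r-1)$, none exists for any $\varepsilon$.

### 4.3 Steps that move several nodes

We return to $d<r/(r-1)$. For $0<\varepsilon\le1$ and an integer $k\ge1$, define $N_t=N_t(\varepsilon,k)$ by

$$N_1=1,\qquad N_t=\max\{u_t,\;u_t^\kappa k^{1-\kappa}\},\quad\text{where } u_t=N_{t-1}\varepsilon^{-d}.$$

The sequence is nondecreasing in $t$. Distinguishing the cases $u_t\le k$ and $u_t>k$ gives

$$(N_{t-1}/N_t)^{1/d}=\varepsilon\min\{1,k/N_t\}^\theta.\tag{10}$$

Induction with $a_t=\kappa(a_{t-1}+d)$ gives

$$N_t(\varepsilon,k)\le N_t(\varepsilon,1)=\varepsilon^{-a_t},\qquad N_t(\varepsilon/s,k)\le s^{a_t}N_t(\varepsilon,k)\quad(s\ge1).\tag{11}$$

**Theorem 3** *Let $d<r/(r-1)$. There are $c',C'>0$, depending only on $d$, $r$ and $T$, such that the following holds for all $k\ge1$ and $0<\varepsilon\le1$.*

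(a) *If $\xi$ satisfies (A2) with $\delta\le\varepsilon^{\kappa^{T-1}}$, every $k$-chain from $\xi$ of $L_r$-length at most $\varepsilon$ ends with at least $c'K^{-a_T}N_T(\varepsilon,k)$ scenarios.*

(b) *If $\xi$ satisfies (A1), some such chain ends with at most $C'N_T(\varepsilon,k)$ scenarios. Each of its steps merges at most $k$ disjoint pairs of siblings.*

*Proof* (a) Put $\bar\varepsilon=96rd\,2^{T+1}K\varepsilon$. If $\bar\varepsilon>1$, the claim is trivial for small $c'$ by (11). Otherwise write $N_t=N_t(\bar\varepsilon,k)$ and set $h_t=K^{-1}(N_{t-1}/N_t)^{1/d}$. By (10) these numbers are nonincreasing, and

$$h_T\ge\varepsilon N_T^{-\theta}\ge\varepsilon^{1+\theta a_T}\ge\delta .$$

So (A2) allows $\mu_t=1/N_t$. By (10), the sum in (3) is at most $2^{T+1}K/\bar\varepsilon$, and (3) holds. Proposition 1 yields at least $N_T(\bar\varepsilon,k)/4$ scenarios. Now apply (11).

(b) Put $\bar\varepsilon=(1-2^{\theta-1/d})\varepsilon/(144T)$ and $N_t=N_t(\bar\varepsilon,k)$. Then $N_t\ge4N_{t-1}$. We process the stages in increasing order. Suppose stage $t-1$ has at most $N_{t-1}$ nodes. While stage $t$ has $n>N_t$ nodes, merge $\min\{k,\lceil n/8\rceil\}$ pairs as in Lemma 1.

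Let $S=2^iN_t$ with $i\ge0$. The number of steps that start with $S<n\le2S$ is at most

$$1+\frac S{\min\{k,S/8\}}\le9\max\{1,S/k\}.$$

By (8), each has error at most $16\min\{1,k/S\}^{1/r}(N_{t-1}/S)^{1/d}$. By (10), their errors sum to at most

$$144\max\{1,S/k\}^\theta(N_{t-1}/S)^{1/d}\le144\cdot2^{i(\theta-1/d)}\bar\varepsilon .$$

Summing over $i$ and $t$ gives length at most $\varepsilon$. At most $N_T(\bar\varepsilon,k)$ scenarios remain, and (11) completes the proof. ∎

Since $u_T\ge\varepsilon^{-d(T-1)}$, we have

$$N_T(\varepsilon,k)\ge\varepsilon^{-d(T-1)}\big(\varepsilon^{-d(T-1)}/k\big)^{\kappa-1}.$$

Thus, for the inputs in part (a), the order (2) is reached only if $k$ is itself at least of that order.

## 5 Examples

The framework of Heitsch and Römisch (2009) prescribes $r=2$ when costs and right-hand sides are random. Theorem 2 then applies to every $d\ge2$. For $d=1$ we have $\kappa=2$, and Table 1 lists the exponents given by Theorems 1 and 3.

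**Table 1** Exponent $a$ of the best possible order $\varepsilon^{-a}$ of the number of scenarios, for $d=1$ and $r=2$

| Nodes per step | $T=2$ | $T=3$ | $T=4$ | $T=5$ | $T=6$ |
|---|---|---|---|---|---|
| $1$ | 2 | 6 | 14 | 30 | 62 |
| $\lceil\varepsilon^{-1}\rceil$ | 1 | 3 | 7 | 15 | 31 |
| $\lceil\varepsilon^{-2}\rceil$ | 1 | 2 | 4 | 8 | 16 |
| unrestricted | 1 | 2 | 3 | 4 | 5 |

The selection rule matters for reaching these exponents. Consider the *global rule*, which always performs a cheapest merge of siblings in the whole tree. It stops when no merge is left or the total cost would exceed $\varepsilon$.

**Proposition 2** *Let $\varepsilon>0$. The number of scenarios left by the global rule is bounded over all inputs satisfying (A1) and all ways of breaking ties if and only if*

$$\Big(1+\frac dr\Big)^{T-1}<\frac r{r-1}.\tag{12}$$

*Proof* Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $r$ and $T$. Put

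$$b_t=r\big(1-(1+d/r)^{1-t}\big),\qquad\beta_t=b_t-b_{t-1}>0 .$$

Then $b_1=0$ and $b_t/r+\beta_t/d=1$. Condition (12) says that $b_T<1$.

Suppose a tree has $n_t$ nodes at stage $t$ and its cheapest merge costs $\lambda\in(0,1]$. By Lemma 1, for each $t$ either $n_t<4n_{t-1}$ or $n_t^{1+d/r}\le(16/\lambda)^dn_{t-1}$. Induction gives

$$n_t\lesssim\lambda^{-b_t}\quad(t=1,\dots,T).\tag{13}$$

Hence a tree with $n$ nodes in total and more than one scenario has a merge of cost $\lesssim n^{-1/b_T}$. Each merge decreases $n$. If $b_T<1$, these bounds are summable, so the rule continues until $n$ is bounded in terms of $\varepsilon$, $d$, $r$ and $T$.

Now let $b_T\ge1$. Call a tree *regular* if its coordinates are independent, coordinate $i$ of stage $t$ is uniform on $2^{-l_{t,i}}\mathbb Z\cap[0,1)$, and the integers $l_{t,i}\ge0$ of each stage differ by at most one. Let $s_t=n_t/n_{t-1}$ be its branching number. If $s_t>1$, the cheapest merge at stage $t$ costs

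$$n_t^{-1/r}\,2^{-\max_il_{t,i}}\asymp n_{t-1}^{-1/r}s_t^{-1/r-1/d}.\tag{14}$$

Choose $t$ and $i$ attaining the overall minimal cost $\lambda$. In one *round*, take each node at stage $t$ whose $i$th coordinate is an odd multiple of $2^{-l_{t,i}}$, and merge it into its lower neighbour in that coordinate. A round consists of $n_t/2$ merges of cost $\lambda$.

Merged nodes have identical subtrees. A merge therefore deletes one subtree and doubles the probabilities in another, and no remaining merge becomes cheaper. So the round obeys the global rule. It ends with a regular tree in which $s_t$ is halved, and $\lambda$ is nondecreasing from round to round.

For small $\lambda_0$, start with $l_{t,i}=\lceil(\beta_t/d)\log_2(1/\lambda_0)\rceil$. Initially $s_t\asymp\lambda_0^{-\beta_t}$, and $\lambda\asymp\lambda_0$ by (14). We claim that $s_t\gtrsim\lambda^{-\beta_t}$ for all $t$ at the start of every round. This is clear if stage $t$ has had no round yet. Otherwise let primes denote quantities at the start of its latest round. By (13) and (14),

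$$(s_t')^{1/r+1/d}\gtrsim(\lambda')^{-1+b_{t-1}/r}=(\lambda')^{-\beta_t(1/r+1/d)}.$$

The claim follows because $s_t=s_t'/2$ and $\lambda'\le\lambda$.

Consequently $n_T\gtrsim\lambda^{-b_T}$. Each round at stage $T$ thus costs $\lambda n_T/2\gtrsim\lambda^{1-b_T}\ge1$. The number of such rounds within tolerance $\varepsilon$ is bounded independently of $\lambda_0$. Each of them only halves $s_T$, whose initial value tends to infinity as $\lambda_0\to0$. The final number of scenarios is therefore unbounded. ∎

For $d=1$ and $r=2$, condition (12) already fails at $T=3$. There the global rule has no size bound, while the stagewise rule leaves $O(\varepsilon^{-6})$ scenarios.

## 6 Conclusions

For $r>1$, adding up the errors of single node steps limits the reduction that can be certified. Below the dimension $r/(r-1)$, the best exponent for fine discretizations of bounded densities is $a_T=(\kappa^{T-1}-1)/\theta$. From that dimension on, there is no size bound for small tolerances. Neither a better selection rule nor the nested distance removes these limits.

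The results concern the certified error, which may greatly exceed the actual distance to the input tree. They do not apply to methods that recompute this distance, for example by Eq. (14) of Heitsch and Römisch (2009), or that replace a whole subtree by a different one in one step. Comparing Theorem 1 with (2) shows the gain from recomputing the $L_r$-distance: the attainable size falls from doubly to singly exponential in $T$, up to the factor $(T-1)^{d(T-1)/r}$.
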